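# Equivalence of Finite-Valued Minimal Entailment Is Decidable for Multiple Conclusions but Not for Single Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-valued logic, together with a set of truth values to be minimised, determines a minimal entailment relation. Geibinger and Tompits gave a uniform sequent calculus for all such relations. We ask when its rejection rule is needed, and when two such calculi prove the same entailments. Logics are given by truth tables, and theories are finite. For multiple conclusions, we characterise equivalence algebraically and decide both questions in $\Sigma_3^p$, although inclusion is undecidable. For single conclusions, both questions are undecidable, and so is the question whether the relation is nonmonotonic at all. These negative results need only 36 truth values and one connective, whose arity varies. Single-conclusion equivalence remains undecidable for paraconsistent logics with at most 140 values that minimise exactly their inconsistent values.

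## 1 Introduction

A standard way to strengthen a paraconsistent logic is to regard some truth values as abnormal and to keep only the models in which the set of abnormal atoms is minimal. Priest's minimally inconsistent logic of paradox [13] and the four-valued relations of Arieli and Avron [1] arise in this way. Geibinger and Tompits [10] treated an arbitrary finite-valued logic $\mathcal L$ with an arbitrary set $\mathcal I$ of abnormal values. Following Bonatti and Olivetti [4], they axiomatised the resulting relation by a sequent calculus in which one rule, $(m_1)$, draws a conclusion from a rejected sequent.

In this paper, we study how the relation depends on the pair $(\mathcal L,\mathcal I)$. We consider four problems:

- *Collapse:* does minimisation yield no new consequences? Equivalently, can $(m_1)$ be dropped?
- *Monotonicity:* do consequences survive the addition of premisses?
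- *Equivalence:* do two pairs yield the same relation?
- *Inclusion:* is one relation contained in another?

For finite theories and logics given by truth tables, the answers are as follows.

| Problem | Multiple conclusions | Single conclusions |
|---|---|---|
| Collapse | in $\Sigma_3^p$ | $\Pi_1^0$-complete |
| Monotonicity | in $\Sigma_3^p$ | $\Pi_1^0$-complete |
| Equivalence | in $\Sigma_3^p$ | $\Pi_1^0$-complete |
| Inclusion | $\Pi_1^0$-complete | $\Pi_1^0$-complete |

The positive results carry over to single conclusions if the logics share a disjunction and each has an undesignated value that is not minimised. This covers the systems of [1, 13].

Without minimisation, such comparisons are decidable. Kalicki [12] showed this for sets of tautologies; for consequence relations, see Devyatkin [8] and Caleiro, Filipe, and Marcelino [5, Section 2]. The argument in [5] uses closure under substitution to bound the number of atoms in a counterexample. Minimal entailment is in general not closed under substitution.

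The closest negative result is the undecidability of equivalence for *non-deterministic* finite matrices [5]. Our truth tables are deterministic, and the undecidability comes from minimisation alone. On the positive side, Arieli and Avron [1] reduced the minimal entailment relations of logical bilattices to two four-valued ones. Theorem 3.1 gives a necessary and sufficient condition for such coincidences among arbitrary finite-valued logics. Engelfriet [9] studied which formulas can be added safely to the premisses of a preferential logic. To our knowledge, the four decision problems have not been considered for minimal entailment.

Section 2 fixes notation. Section 3 contains the characterisation and the decision procedure, and Section 4 the undecidability results. Section 5 treats paraconsistent logics, and Section 6 concludes.

## 2 Preliminaries

**Minimal Entailment.** Fix a finite set of connectives. A *frame* is a tuple $M=(A,U,D,\mathcal I)$, where

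- $A$ is a finite algebra interpreting the connectives;
- $U\subseteq A$ is the set of values that atoms may take;
- $D\subseteq A$ is the set of designated values; and
- $\mathcal I\subsetneq U$ is the set of *abnormal* values.

A pair $(\mathcal L,\mathcal I)$ is a frame with $U=A$. Excluding $\mathcal I=U$ loses nothing, since that choice has the same effect as $\mathcal I=\emptyset$.

An *interpretation* is a map $v:X\to U$ on a finite set of atoms, extended to the formulas over $X$. We write $\mathrm{Th}(v)$ for the set of formulas with designated value, and $v$ is a *model* of $\Gamma$ if $\Gamma\subseteq \mathrm{Th}(v)$. Let $\mathrm{ab}(v)=\{p\in X\mid v(p)\in\mathcal I\}$. We write $u\le v$ if $\mathrm{ab}(u)\subseteq\mathrm{ab}(v)$, and $u<v$ if the inclusion is proper. A model $v$ of $\Gamma$ is *minimal* if $\Gamma$ has no model $u<v$.

For finite $\Gamma$ and $\Delta$, the relation $\Gamma\models_M\Delta$ holds if every minimal model of $\Gamma$ satisfies some member of $\Delta$. The *single-conclusion* relation is its restriction to $|\Delta|=1$. For a pair $(\mathcal L,\mathcal I)$ we write $\models^{\mathcal I}_{\mathcal L}$, and $\models_{\mathcal L}$ if $\mathcal I=\emptyset$. The relation $\models^{\mathcal I}_{\mathcal L}$ *collapses* if it equals $\models_{\mathcal L}$. A relation $\models_M$ is *monotonic* if $\Gamma\models_M\Delta$ always implies $\Gamma\cup\Gamma'\models_M\Delta$.

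Given two frames, there are only finitely many formulas over $X$ up to having the same truth function in both. Any set of formulas over $X$, such as $\mathrm{Th}(v)$, may therefore be treated as a finite theory.

The following facts are immediate from the definitions.

**Lemma 2.1.**

(a) *For every model $v$ of $\Gamma$ there is a minimal model $u\le v$.*

(b) *If $\Gamma_1$ and $\Gamma_2$ are over disjoint sets of atoms, the minimal models of $\Gamma_1\cup\Gamma_2$ are the unions of a minimal model of $\Gamma_1$ and one of $\Gamma_2$.*

(c) *A minimal model of $\Gamma$ is a minimal model of every larger theory that it satisfies.*

(d) *Let $\sigma:X\to Y$ be a surjection between sets of atoms. If $u\circ\sigma$ is a minimal model of $\Gamma$, then $u$ is a minimal model of $\sigma\Gamma$.*

By (b), entailment does not depend on $X$, provided that $X$ contains all atoms involved.

To *identify along $(v,w)$* is to apply the quotient map $\sigma$ that merges $p$ and $q$ whenever $v(p)=v(q)$ and $w(p)=w(q)$. Then $v=v'\circ\sigma$ and $w=w'\circ\sigma$ for unique $v'$ and $w'$. If each frame has at most $n$ values, at most $n^2$ atoms remain.

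**The Rejection Rule.** The calculus of [10] uses connectives $\mathbf I$ and $\mathbf C$, which express that an atom is abnormal or normal, respectively. We treat them as auxiliary symbols of proofs. They need not be definable in $\mathcal L$. Besides calculi for consequence ($\vdash$) and non-consequence ($\dashv$), there are three rules:

$$
\frac{\Gamma,\mathbf C\Theta\dashv\mathbf Iq}{q,\Sigma;\Gamma\Rightarrow\Delta;\Theta}\,(m_1)\qquad
\frac{\mathbf I\Sigma,\Gamma\vdash\Delta}{\Sigma;\Gamma\Rightarrow\Delta;\Theta}\,(m_2)\qquad
\frac{q,\Sigma;\Gamma\Rightarrow\Delta;\Theta\qquad\Sigma;\Gamma,\mathbf Cq\Rightarrow\Delta;\Theta}{\Sigma;\Gamma\Rightarrow\Delta;\Theta,q}\,(m_3)
$$

The sequent $\emptyset;\Gamma\Rightarrow\Delta;\mathit{Var}(\Gamma\cup\Delta)$ is provable iff $\Gamma\models^{\mathcal I}_{\mathcal L}\Delta$ [10]. It is provable without $(m_1)$ iff $\Gamma\models_{\mathcal L}\Delta$. Indeed, $(m_2)$ gives one direction. For the other, induction shows that every sequent derived by $(m_2)$ and $(m_3)$ satisfies $\mathbf I\Sigma,\Gamma\models_{\mathcal L}\Delta$. Thus $(m_1)$ is dispensable for proving entailments exactly when the relation collapses.

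## 3 Deciding Equivalence for Multiple Conclusions

We first remove the parts of a frame that entailment cannot detect.

**Definition 3.1.** A value is *useful* if some minimal model of some theory assigns it to an atom. For $a,b\in A$, let $a\sqsubseteq b$ if
$$\chi(a,\bar c)\in D\quad\text{implies}\quad\chi(b,\bar c)\in D$$
for all formulas $\chi(p,\bar q)$ and all tuples $\bar c$ from $U$. A frame is *reduced* if $U$ generates $A$, all values in $U$ are useful, and $\sqsubseteq$ is antisymmetric.

When $U$ generates $A$, the preorder $\sqsubseteq$ is the one-sided form of the Leibniz congruence [2]. We extend it pointwise to interpretations.

**Lemma 3.1.** *Every frame has the same entailment relation as some reduced frame. In a reduced frame,*
$$u\sqsubseteq v\quad\text{implies}\quad \mathrm{Th}(u)\subseteq\mathrm{Th}(v)\ \text{ and }\ u\le v.\tag{1}$$

*Proof.* Replace $U$ by the set of useful values, and $A$ by the subalgebra they generate. All normal values in $U$ are useful, by the empty theory. By Lemma 2.1(a), the minimal models do not change.

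The first claim in (1) follows by changing one atom at a time. For the second, let $a,b\in U$, with $a\sqsubseteq b$ and $a\in\mathcal I$. Take a minimal model in which some atom has value $a$, and change that value to $b$. The result is again a model, so minimality gives $b\in\mathcal I$.

Since $U$ generates $A$, every connective is monotone for $\sqsubseteq$. Hence ${\sqsubseteq}\cap{\sqsupseteq}$ is a congruence. It respects $D$ and, on $U$, it respects $\mathcal I$. The quotient is a reduced frame with the same entailment relation. □

**Definition 3.2.** In a reduced frame, a minimal model $v$ of $\Gamma$ is *prime* if $\Gamma$ has no model $u\ne v$ with $u\sqsubseteq v$. A *matching* between reduced frames $M_1$ and $M_2$ is an isomorphism $\alpha:A_1\to A_2$ with $\alpha(U_1)=U_2$ and $\alpha(D_1)=D_2$.

A matching preserves $\sqsubseteq$ and satisfies $\mathrm{Th}(\alpha v)=\mathrm{Th}(v)$. It need not preserve abnormality.

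**Theorem 3.1.** *Two reduced frames have the same multiple-conclusion entailment relation iff there is a matching $\alpha$ such that, for every $\Gamma$, the map $v\mapsto\alpha v$ takes the prime models of $\Gamma$ in the first frame onto those in the second.*

*Proof.* Given a minimal model $v$, choose a $\sqsubseteq$-minimal model $u\sqsubseteq v$. By (1), $u$ is prime and $\mathrm{Th}(u)\subseteq\mathrm{Th}(v)$. So $\Gamma$ entails $\Delta$ iff every prime model of $\Gamma$ satisfies a member of $\Delta$. This proves sufficiency.

Now suppose that the relations of $M_1$ and $M_2$ agree. Taking $\Delta$ to be the complement of $\mathrm{Th}(v)$, we obtain:

($*$) For every minimal model $v$ of $\Gamma$ in one frame, $\Gamma$ has a minimal model $w$ in the other, over the same atoms, with $\mathrm{Th}(w)\subseteq\mathrm{Th}(v)$.

*Step 1: Obtaining matchings.* By Lemma 2.1(b), some minimal model $v_0:X_0\to U_1$ is surjective. By Lemma 2.1(c), it is a minimal model of $\Gamma_0=\mathrm{Th}(v_0)$. By ($*$), some interpretation $w_0$ in $M_2$ has $\mathrm{Th}(w_0)=\Gamma_0$. We show that *every* such $w_0$ equals $\alpha v_0$ for a matching $\alpha$.

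Let $B\subseteq A_2$ be the subalgebra generated by $w_0(X_0)$, and define $\gamma:B\to A_1$ by $\gamma(w_0(\varphi))=v_0(\varphi)$. To see that $\gamma$ is well defined, let $w_0(\varphi)=w_0(\psi)$. Then $\chi(\varphi,\bar q)\in\Gamma_0$ iff $\chi(\psi,\bar q)\in\Gamma_0$, for all $\chi$ and all $\bar q$ from $X_0$. Since $v_0$ is surjective and $\sqsubseteq$ is antisymmetric, $v_0(\varphi)=v_0(\psi)$.

The map $\gamma$ is a surjective homomorphism, preserves and reflects designation, and maps $w_0(X_0)$ onto $U_1$. Hence
$$|A_1|\le|B|\le|A_2|\qquad\text{and}\qquad|U_1|\le|w_0(X_0)|\le|U_2|.$$
Exchanging the frames shows that all these inequalities are equalities. So $\alpha=\gamma^{-1}$ is a matching, and $w_0=\alpha v_0$.

*Step 2: One matching works for all theories.* Call a matching $\alpha$ *good* if, for every $\Gamma$ and every minimal model $v$ of $\Gamma$, there is a minimal model $w\sqsubseteq\alpha v$ of $\Gamma$ in the target frame.

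Suppose that no matching from $M_1$ to $M_2$ is good. For each of the finitely many matchings $\alpha$, choose a counterexample $(\Gamma_\alpha,v_\alpha)$ over a set $X_\alpha$. Take these sets disjoint from each other and from $X_0$. The union $v$ of $v_0$ and all $v_\alpha$ is a minimal model of $\Gamma_0\cup\bigcup_\alpha\Gamma_\alpha$. Let $w$ be given by ($*$).

The restriction of $w$ to $X_0$ has theory exactly $\Gamma_0$, so it equals $\alpha v_0$ for some matching $\alpha$. Let $p\in X_\alpha$, and suppose that $\chi(w(p),\bar c)\in D_2$, with $\bar c$ from $U_2$. Choose $\bar q$ from $X_0$ with $\bar c=w(\bar q)=\alpha v(\bar q)$. Then
$$\chi(p,\bar q)\in\mathrm{Th}(w)\subseteq\mathrm{Th}(v)=\mathrm{Th}(\alpha v),$$
so $\chi(\alpha v(p),\bar c)\in D_2$. Thus $w|_{X_\alpha}\sqsubseteq\alpha v_\alpha$. But $w|_{X_\alpha}$ is a minimal model of $\Gamma_\alpha$ by Lemma 2.1(b), contrary to the choice of the counterexample.

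*Step 3: Preservation of prime models.* By Step 2 and symmetry, there are good matchings $\alpha:A_1\to A_2$ and $\beta:A_2\to A_1$. Compositions of good matchings are good. If $\beta\alpha$ has order $k$, then $\alpha^{-1}=(\beta\alpha)^{k-1}\beta$, so $\alpha^{-1}$ is good too.

Let $v$ be a prime model of $\Gamma$ in $M_1$. Since $\alpha$ is a matching, $\alpha v$ is a $\sqsubseteq$-minimal model of $\Gamma$. The minimal model $w\sqsubseteq\alpha v$ provided by goodness must therefore be $\alpha v$ itself. So $\alpha v$ is prime. The same argument applies to $\alpha^{-1}$. □

**Example 3.1.** Take the logic of paradox with negation as its only connective. Here $\mathbf t,\mathbf f\sqsubseteq\mathbf b$. For $\mathcal I=\{\mathbf b\}$ as well as for $\mathcal I=\emptyset$, the prime models of a set of literals are the models that give $p$ the value $\mathbf b$ only if both $p$ and $\neg p$ are premisses. The two frames are thus equivalent, although no matching preserves abnormality.

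**Theorem 3.2.** *For multiple conclusions, equivalence, collapse, and monotonicity are decidable in $\Sigma_3^p$, the input being the truth tables and the sets of designated and abnormal values.*

*Proof.* Let $n$ bound the number of values. Given interpretations $v,w,u$ over the same atoms, we can test in polynomial time whether $\mathrm{Th}(v)\cap\mathrm{Th}(w)\subseteq\mathrm{Th}(u)$. To do so, generate the subalgebra of the product of their algebras from the triples $(v(p),w(p),u(p))$. The inclusion fails iff this subalgebra contains a triple in which exactly the first two entries are designated.

*Reducing the frames.* By Lemma 2.1(c,d), a value is useful iff it is taken by some $v$, over at most $n$ atoms, that is a minimal model of $\mathrm{Th}(v)$. This is a $\Sigma_2^p$ condition.

After restriction to the subalgebra generated by the useful values, $\not\sqsubseteq$ is the least relation with the following two properties. It contains $D\times(A\setminus D)$. It contains $(a,b)$ whenever it contains $(f(\ldots,a,\ldots),f(\ldots,b,\ldots))$, for a connective $f$ and fixed other arguments from $A$. This description suffices because several occurrences of an atom can be changed one at a time. So the reduced frames are computable in polynomial time with a $\Sigma_2^p$ oracle.

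*Testing a matching.* We claim that $\alpha$ takes some prime model to a non-prime one iff there are $v$ in $M_1$ and $w$ in $M_2$, over at most $n^2$ atoms, such that
$$w<\alpha v\quad\text{and}\quad v\text{ is a prime model of }\mathrm{Th}(v)\cap\mathrm{Th}(w).\tag{2}$$
Clearly (2) is sufficient. Conversely, let $v$ be prime for $\Gamma$ while $\alpha v$ is not. As $\alpha v$ is a $\sqsubseteq$-minimal model, $\Gamma$ has a model $w<\alpha v$. Identify along $(v,w)$. Then $w'<\alpha v'$. Moreover, $v'$ is prime for $\sigma\Gamma$: a model strictly below $v'$ in either order would, composed with $\sigma$, give a model of $\Gamma$ strictly below $v$. So $v'$ is also prime for the larger theory $\mathrm{Th}(v')\cap\mathrm{Th}(w')$, which proves the claim.

The existence of such a pair is a $\Sigma_2^p$ condition. To decide equivalence, we guess $\alpha$ and ask the oracle about $\alpha$ and $\alpha^{-1}$. Collapse is a special case.

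*Monotonicity.* For reduced $M=(A,U,D,\mathcal I)$, the frame $M^0=(A,U,D,\emptyset)$ is reduced and its relation is monotonic. It suffices to show that, if $\models_M$ is monotonic, it equals $\models_{M^0}$.

Let $\Gamma\models_M\Delta$, and let $v:X\to U$ be any model of $\Gamma$. For each $p\in X$, choose a theory with a minimal model that gives $p$ the value $v(p)$, using otherwise only fresh atoms. Let $\Gamma'$ be the union of these theories. By Lemma 2.1(b,c), $v$ extends to a minimal model of $\Gamma\cup\Gamma'$. By monotonicity, $v$ satisfies a member of $\Delta$. So $\Gamma\models_{M^0}\Delta$. The converse inclusion is trivial. □

**Corollary 3.1.** *Suppose that one formula $\delta(p,q)$ is, in each logic concerned, designated exactly when $p$ or $q$ is, and that each logic has a normal undesignated value. Then single-conclusion equivalence, collapse, and monotonicity coincide with their multiple-conclusion versions.*

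*Proof.* Replace a nonempty $\Delta$ by its $\delta$-disjunction, and the empty $\Delta$ by a fresh atom. □

## 4 Undecidability for General Minimal Entailment

We use the theorem of Gurevich and Koryakov [11] (see also [3]) that it is $\Sigma_1^0$-complete whether a finite set of Wang tiles admits a doubly periodic tiling of the plane. To keep the number of truth values fixed, we first apply a routine binary coding.

For $m\ge2$, let $G=\{0,\ldots,m-1\}\times\{0,1\}$, $o=(0,0)$, $e_1=(1,0)$, and $e_2=(0,1)$. A *pattern set* is a set $P\subseteq\{0,1\}^G$. It is *solvable* if there is a doubly periodic $c:\mathbb Z^2\to\{0,1\}$ all of whose *windows* $(c(r+g))_{g\in G}$, for $r\in\mathbb Z^2$, lie in $P$.

**Lemma 4.1.** *Solvability of pattern sets is $\Sigma_1^0$-complete.*

*Proof.* Membership is clear. Given $k$ tiles, code the $j$-th by the word $110\,b_10\cdots b_k0$ of length $\ell=2k+3$, where $b_i=1$ iff $i=j$. In a concatenation of code words, $11$ occurs exactly at their beginnings. Let $m=2\ell$, and let $P$ consist of all windows within the row-by-row codes of correctly tiled rectangles of width 3 and height 2. A periodic tiling then solves $P$.

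Conversely, let $c$ solve $P$. The lower row of every window contains $11$, so the lower row of some window begins with $11$. Such a window codes a correctly tiled $2\times2$ square. Its translates by $(\ell,0)$ and $(0,1)$ again begin with $11$. Hence a quadrant of $c$ codes a correct tiling. This tiling is doubly periodic and so extends to the plane. □

We next define a relation with two modes. One checks the patterns. The other can produce smaller solutions, but it can do so for all solutions of the first kind only if the constraints form a grid. Two ingredients are familiar. Complementary atoms keep a bit fixed under minimisation, as in de Kleer and Konolige [7]. Functionality and existence conditions together yield undecidability, as they do for database dependencies [6].

**Definition 4.1.** A *state* is either a *colour state* $\langle s,l,c\rangle$ or a *pointer state* $[s,h_1,h_2]$, all entries being bits. We call $s$ the *sign* and $c$ the *colour*. Pointer states, and colour states with $l=1$, are *live*.

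The set $K$ consists of two values $\kappa,\pi$ and the 32 pairs $(d,\theta)$ of a *side* $d\in\{0,1\}$ and a state $\theta$. Its set $J$ of abnormal values consists of $\kappa$ and the pairs $(d,\theta)$ such that $\theta$ is live and has sign $d$.

The relation $R\subseteq K^{4m+1}$ consists of the tuples
$$\big(a,\ ((0,\theta_g),(1,\theta_g))_{g\in G}\big)$$
that satisfy one of the following conditions:

- (R1) $a=\kappa$, all $\theta_g$ are colour states, $\theta_o$ is live, and the colours form a pattern in $P$.
- (R2) $a=\pi$, all $\theta_g$ are pointer states, and the bit $h_i$ of $\theta_g$ is the sign of $\theta_{g+e_i}$ whenever $g,g+e_i\in G$.

A *constraint* is an expression $R(z,(x_g,y_g)_{g\in G})$ in atoms, which need not be distinct. A *system* is a finite set of constraints, some of which may be *marked*. A *solution* maps the atoms of the system to $K$ so that all constraints hold, and the marked ones hold by (R2). Minimality refers to $J$.

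Consider a system that has a solution. Each atom then has exactly one role: it is a *control atom* $z$, an atom $x_g$ of side 0, or an atom $y_g$ of side 1. We use the following terms.

- A *cell* is a class of the equivalence relation on the non-control atoms generated by linking $x_g$ with $y_g$ in every constraint. Each cell has atoms of both sides, and a solution gives all its atoms one state.
- A *corner* is a cell that contains the atom $x_o$ of some constraint. Corners are live in every solution.
- A *block* is a connected component of the atoms under occurrence in a common constraint. On each block, a solution is either a *colour solution*, using only (R1), or a *pointer solution*, using only (R2). Minimality can be checked block by block.
- A colour solution is *lean* if only the corners are live.

In a colour solution, we may freely change the sign of any cell, and the bit $l$ of any cell that is not a corner.

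**Lemma 4.2.** *On a block, the following hold.*

(a) *Every pointer solution is minimal.*

(b) *If a lean colour solution is not minimal, then every cell is a corner and there is a pointer solution with the same signs.*

*Proof.* The abnormal atoms of a live cell are those whose side equals its sign. Other cells have none. So if $u\le w$ and a cell is live in $u$, it is live in $w$ with the same sign.

For (a), let $w$ be a pointer solution and $u\le w$. Since $\kappa$ is abnormal and $\pi$ is not, $u$ is a pointer solution. All cells are live in $u$, so $\mathrm{ab}(u)=\mathrm{ab}(w)$.

For (b), let $w$ be lean and $u<w$. If $u$ were a colour solution, it would have the same abnormal atoms as $w$ among the control atoms and in the corners, and $w$ has no others. So $u$ is a pointer solution. Hence all cells are live in $w$, with the same signs as in $u$. As $w$ is lean, they are all corners. □

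**Lemma 4.3.** *Let $P$ be unsolvable, and let $w$ be a solution of a system.*

(i) *Some minimal solution has the same signs as $w$.*

(ii) *Some minimal solution agrees with $w$ on the blocks where $w$ is a pointer solution, and on all other blocks is a lean colour solution with the colours of $w$.*

(iii) *Any constraint over the atoms of the system that fails under $w$ also fails under some minimal solution.*

*Proof.* For (i) and (ii), by Lemma 4.2(a), it suffices to treat one block on which $w$ is a colour solution.

(i) Make $w$ lean. If the result is not minimal, Lemma 4.2 gives a minimal pointer solution with the same signs.

(ii) Suppose that no lean solution with the colours of $w$ is minimal. By Lemma 4.2(b), every cell is a corner, and *every* assignment of signs to the cells occurs in a pointer solution.

For each constraint and all $g,g+e_i\in G$, draw an $i$-arrow from the cell of $x_g$ to the cell of $x_{g+e_i}$. In a pointer solution, the bit $h_i$ of a cell equals the sign of each of its $i$-successors. Two distinct cells can be given different signs, so every cell has at most one $i$-successor. Being a corner, it has at least one. The arrows therefore define functions $F_1$ and $F_2$ on the cells.

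In a constraint with corner $C$, the cell of $x_{(i,j)}$ is $F_1^iF_2^j(C)$. The cell of $x_{(1,1)}$ is also $F_2F_1(C)$. As every cell is a corner, $F_1$ and $F_2$ commute.

There are finitely many cells, so we can choose $N\ge1$ with $F_1^{2N}=F_1^N$ and $F_2^{2N}=F_2^N$. Fix a cell $C$. For $i,j\ge0$, let $c(i,j)$ be the colour of $F_1^{N+i}F_2^{N+j}(C)$ under $w$. This map has period $N$ in both directions, and all its windows lie in $P$ by (R1). Its periodic extension solves $P$, a contradiction.

(iii) Let $R(z,(x_g,y_g)_g)$ fail under $w$, and take $w'$ from (ii). We may assume that the constraint holds under $w'$. Then its atoms have the roles required by their positions. It holds by (R1), since otherwise $w$ and $w'$ would agree on its atoms.

Consequently, under $w$, the atom $z$ has value $\kappa$, the other atoms carry colour states, and the colours of the $x_g$ form a pattern in $P$. The cell of $x_o$ is live under the lean $w'$, so it is a corner and is live under $w$ too.

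The only remaining reason for failure is that some $x_g$ and $y_g$ have different states under $w$. They then lie in different cells. Changing a sign in $w$ if necessary, we get a solution in which these cells have different signs. By (i), some minimal solution has this property, and it violates the constraint. □

**Lemma 4.4.** *If $P$ is solvable, there is a system without marks, with a single control atom, that has a colour solution in which all cells are live with sign 0, but whose minimal solutions are all pointer solutions.*

*Proof.* Let $c$ solve $P$, with period $N$ in both directions. Take the constraints
$$R\big(z,(x_{r+g},y_{r+g})_{g\in G}\big),\qquad r\in(\mathbb Z/N\mathbb Z)^2 .$$
The cells are the sets $\{x_r,y_r\}$, and all are corners. The states $\langle0,1,c(r)\rangle$ give a colour solution. Given any colour solution, with signs $s_r$, the states $[s_r,s_{r+e_1},s_{r+e_2}]$ give a pointer solution. It has the same abnormal atoms except for $z$, and is thus strictly smaller. □

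**Definition 4.2.** The logic $\mathcal L_P$ has the 36 values $K\cup\{\mathbf t,\mathbf f\}$, of which $\mathbf t$ and $\pi$ are designated. Its only connective, $\mathsf W$, has arity $4m+1$. It takes the value $\mathbf t$ on $R$ and $\mathbf f$ elsewhere.

Call a formula *flat* if it consists of $\mathsf W$ applied to atoms. Every formula that is neither atomic nor flat has the constant value $\mathbf f$. A satisfiable theory $\Gamma$ therefore consists of atoms and flat formulas.

Let $X_\Gamma$ be the set of atoms occurring in the flat members of $\Gamma$. An atom in $\Gamma\cap X_\Gamma$ must have value $\pi$. Read the flat members as constraints, and mark those whose control atom belongs to $\Gamma$. The solutions of this system are exactly the restrictions to $X_\Gamma$ of the models of $\Gamma$.

The *standard extension* of a solution gives an atom outside $X_\Gamma$ the value $\mathbf t$ if it belongs to $\Gamma$, and $\mathbf f$ otherwise. By Lemma 2.1(b), the standard extension of a minimal solution is a minimal model for the abnormal set $J$.

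**Theorem 4.1.** *For single conclusions, collapse, monotonicity, equivalence, and inclusion are $\Pi_1^0$-complete. This holds already for 36-valued logics with one connective, whose arity is part of the input.*

*Proof.* Each property states that a decidable condition holds for all finite theories and conclusions, so it is in $\Pi_1^0$. We show that the single-conclusion relation $\models^J_{\mathcal L_P}$ collapses if $P$ is unsolvable, and is nonmonotonic otherwise. This gives hardness of collapse and monotonicity. Hardness of the other two problems follows by comparing $\models^J_{\mathcal L_P}$ with $\models_{\mathcal L_P}$.

Let $P$ be unsolvable, and let $v$ be a model of $\Gamma$ that refutes $\varphi$. We find a minimal solution whose standard extension refutes $\varphi$.

- If $\varphi$ is flat and all its atoms lie in $X_\Gamma$, use Lemma 4.3(iii).
- If $\varphi$ is a control atom in $X_\Gamma$, then $v(\varphi)=\kappa$. Use Lemma 4.3(ii).
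- In all other cases, every standard extension refutes $\varphi$. Indeed, non-control atoms in $X_\Gamma$ are undesignated. An atom $\varphi\notin X_\Gamma$ is not in $\Gamma$, as $v$ refutes it, so it receives $\mathbf f$. Any remaining formula has an argument with value $\mathbf t$ or $\mathbf f$, and so has value $\mathbf f$.

Now let $P$ be solvable. Let $\Gamma$ consist of the constraints of Lemma 4.4, written as flat formulas. Then $\Gamma\models^J_{\mathcal L_P}z$. Add one flat premiss whose control atom is $z$ and whose other atoms are fresh and distinct. Since $P\ne\emptyset$, the enlarged block has a lean colour solution. It also has cells that are not corners, so this solution is minimal by Lemma 4.2(b). Hence $z$ is no longer entailed. □

For inclusion, multiple conclusions do not restore decidability, even if the second relation involves no minimisation.

**Theorem 4.2.** *For multiple conclusions, it is $\Pi_1^0$-complete whether ${\models^{\mathcal I}_{\mathcal L}}\subseteq{\models_{\mathcal L'}}$. This holds already if $\mathcal L$ has 36 values and one connective of varying arity, and $\mathcal L'$ is its restriction to seven values.*

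*Proof.* Membership is as before. Let $\mathcal L'$ be the restriction of $\mathcal L_P$ to $\mathbf t$, $\mathbf f$, $\kappa$, and the four values $(d,\langle0,1,c\rangle)$. If $P$ is solvable, Lemma 4.4 gives a theory $\Gamma$ with $\Gamma\models^J_{\mathcal L_P}z$ and $\Gamma\not\models_{\mathcal L'}z$.

Let $P$ be unsolvable, and let $v$ be an $\mathcal L'$-model of $\Gamma$. On $X_\Gamma$, it is a colour solution. Let $w$ be the standard extension of the minimal solution given by Lemma 4.3(ii). It suffices to show that $\mathrm{Th}(w)\subseteq\mathrm{Th}(v)$, for then $w$ refutes every $\Delta$ that $v$ refutes.

An atom designated under $w$ belongs to $\Gamma$. If $\mathsf W(z,(x_g,y_g)_g)$ is designated under $w$, its atoms lie in $X_\Gamma$ and have the required roles. Moreover, $x_g$ and $y_g$ have equal colours, and these form a pattern in $P$. Under $v$, the colours are the same, and every state is live and determined by its colour. So (R1) holds under $v$. □

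## 5 The Case of Paraconsistent Logics

Say that $(\mathcal L,\mathcal I)$ *minimises inconsistency* if $\mathcal L$ has a unary connective $\neg$ such that
$$\mathcal I=\{a\mid a\in D\text{ and }\neg a\in D\}.$$
Priest's logic is of this kind, and so is the four-valued relation with $\mathcal I=\{\mathbf b\}$. Premisses can now force an atom to be abnormal. This makes collapse decidable, by a device like that of Engelfriet [9, Theorem 22].

**Proposition 5.1.** *If an $n$-valued pair minimises inconsistency and its single-conclusion relation does not collapse, then there is a counterexample with at most $n^2$ atoms. Hence single-conclusion collapse is decidable for such pairs.*

*Proof.* Let $\Gamma\models^{\mathcal I}_{\mathcal L}\varphi$, let $v$ be a model of $\Gamma$ refuting $\varphi$, and let $u\le v$ be a minimal model. Put $\Gamma^+=\Gamma\cup\{p,\neg p\mid p\in\mathrm{ab}(u)\}$, and identify along $(u,v)$. Both $u'$ and $v'$ are models of $\sigma\Gamma^+$, and $v'$ refutes $\sigma\varphi$.

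Every model $w$ of $\sigma\Gamma^+$ satisfies $u'\le w$. So if $w$ is minimal, then $\mathrm{ab}(w\circ\sigma)=\mathrm{ab}(u)$. Thus $w\circ\sigma$ is a minimal model of $\Gamma$, and $w$ satisfies $\sigma\varphi$. Hence $\sigma\Gamma^+$ and $\sigma\varphi$ form a counterexample.

Representatives of the finitely many definable truth functions in $n^2$ atoms can be computed, which gives decidability. □

Equivalence, however, stays undecidable.

**Theorem 5.1.** *Single-conclusion equivalence is $\Pi_1^0$-complete for pairs that minimise inconsistency. This holds already for paraconsistent logics with at most 140 values, an involutive negation, and two further connectives of varying arity.*

*Proof.* Membership is as before. For $k\in\{2,4\}$, let $\mathcal L^k$ have the values $\{\mathbf t,\mathbf f,\mathbf b,\mathbf n\}\cup(K\times\{1,\ldots,k\})$. We call $K\times\{i\}$ *copy $i$*. In both logics, put
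$$\mathcal I=\{\mathbf b\}\cup(J\times\{1,2\})\qquad\text{and}\qquad D=\{\mathbf t\}\cup\mathcal I.$$
Negation exchanges $\mathbf t$ and $\mathbf f$ and fixes all other values. The connective $\mathsf W$ yields $\mathbf t$ if its arguments lie in one copy and form a tuple of $R$, and $\mathbf n$ otherwise. The connective $\mathsf W'$ is defined likewise, but requires (R2). Both pairs minimise inconsistency, and in neither do $p$ and $\neg p$ entail $q$. We show that they are equivalent iff $P$ is unsolvable.

Let $P$ be solvable. Write the constraints of Lemma 4.4 as $\mathsf W$-formulas, and let $\mathsf W(\bar p)$ be one of them. These formulas minimally entail $\mathsf W'(\bar p)$ in $\mathcal L^2$. They do not do so in $\mathcal L^4$, where a colour solution placed in copy 3 has no abnormal atoms.

Let $P$ be unsolvable. Double negations can be deleted, and so can negations in front of arguments of $\mathsf W$ and $\mathsf W'$. After this, every formula is a literal, is flat (that is, $\mathsf W$ or $\mathsf W'$ applied to atoms), or is never designated. Mapping copies 3 and 4 to copy 1 preserves the designation of literals and flat formulas. So the two logics have the same satisfiable theories.

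It remains to compare them on a satisfiable $\Gamma$ and a conclusion $\varphi$ that is a literal or flat. The flat premisses form a system, in which we mark the $\mathsf W'$-formulas. In a model, each block lies within one copy. By Lemma 2.1(b), minimal models can be chosen independently on the blocks and on the atoms outside the system. There are four cases.

1. *Some atom $p$ of $\varphi$ lies outside the system.* Give $p$ the value $\mathbf b$, $\mathbf t$, $\mathbf f$, or $\mathbf n$, according as $\Gamma$ contains both $p$ and $\neg p$, only $p$, only $\neg p$, or neither. This choice is minimal, and it refutes $\varphi$ unless $\varphi\in\Gamma$. So in both logics, $\varphi$ is entailed iff $\varphi\in\Gamma$.

2. *The atoms of $\varphi$ meet two blocks.* Copies 1 and 2 are interchangeable, as are copies 3 and 4. In either logic, some minimal model therefore places the two blocks in different copies. It refutes $\varphi$.

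3. *The atoms of $\varphi$ lie in one block, and $\Gamma$ contains a literal over that block.* The literal excludes copies 3 and 4. So both logics have the same minimal models on the block.

4. *The atoms of $\varphi$ lie in one block, and $\Gamma$ contains no literal over it.* In $\mathcal L^4$, every solution placed in copy 3 is minimal. Hence no literal is entailed, and a flat formula is entailed iff it holds under all solutions.

   The same is true in $\mathcal L^2$, whose minimal models on the block are the copies of minimal solutions. For literals, give every cell the state $[s,s,s]$. This is a minimal solution for $s=0$ and for $s=1$. Each atom is normal in one of the two, and there both its literals are undesignated. If $\mathsf W(\bar p)$ fails under a solution, apply Lemma 4.3(iii). If $\mathsf W'(\bar p)$ fails under a solution, then either $R(\bar p)$ fails or its control atom has value $\kappa$. Apply Lemma 4.3(iii) or (ii), respectively.

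In every case the two logics agree. □

## 6 Conclusion

For finite theories and multiple conclusions, two finite-valued minimal entailment relations agree exactly when their reduced frames have a matching that preserves prime models. This decides whether two calculi of Geibinger and Tompits prove the same entailments, and whether the rejection rule is needed. For single conclusions, neither question is decidable in general, and inclusion is undecidable in both settings.

Several points remain open. We have not shown that the bound $\Sigma_3^p$ is optimal, nor determined the least number of truth values needed for undecidability. Our arguments also use the finiteness of theories, so the corresponding problems for infinite theories need separate treatment.
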